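# NONLINEAR FILTERING FOR DIFFUSIONS IN UNKNOWN ENVIRONMENTS ON $\mathbb R^d$: REGRET AND THE RANGE OF THE SIGNAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** A reversible, uniformly elliptic, non-explosive diffusion moves through an unknown rough environment on $\mathbb R^d$, and its position is observed at integer times in Gaussian noise. We construct one filter, which uses no information about the environment, and bound its cumulative excess mean square error, or regret, in terms of a weighted volume of the region visited by the signal. For random environments that have bounded local oscillation and contain an i.i.d. local component, we prove a lower bound for all filters. The least regret after $n$ observations then lies between $cN$ and $CN\log^\kappa(e+n/N)$, where $N$ is the expected number of unit cubes visited. The optimal filter can be learned in time average if and only if $N=o(n)$. For bounded environments of this kind, that happens exactly when $d\le 2$. In fractional Brownian environments, including that of Brox, the regret is almost surely at most polylogarithmic in every dimension.

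**Keywords and phrases:** Nonlinear filtering, random environment, regret, range, reinforced random walk, nonparametric estimation.

**AMS subject classification (2020):** Primary, 60G35; Secondary, 60K37, 62M20.

## 1 Introduction

We ask how much is lost in tracking a diffusion when the medium that drives it is unknown. Kouritzin, Sun and Xiong (2004) posed this problem for a dinghy on a bounded lake. There the dinghy returns to every place again and again, so the medium can be learned from the observations. On the open ocean it keeps entering new waters, and learning must compete with exploration.

The signal is formally the solution in $\mathbb R^d$ of

$$dX_t=\tfrac12(\operatorname{div}a-a\nabla W)(X_t)\,dt+a^{1/2}(X_t)\,dB_t,\qquad X_0=0. \tag{1.1}$$

Both the uniformly elliptic matrix $a$ and the locally bounded potential $W$ are unknown, and neither need be continuous. The observations are

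$$Y_j=X_j+V_j,\qquad j=1,2,\dots, \tag{1.2}$$

where the $V_j$ are independent standard normal vectors, independent of the signal and the environment. A known bi-Lipschitz sensor $h:\mathbb R^d\to\mathbb R^d$, a known noise covariance and an arbitrary sampling period reduce to this case by a change of space and time coordinates. All our hypotheses and errors refer to the coordinates of (1.2).

Kouritzin, Long and Sun (2003) introduced filtering for diffusions in random media. For a reflecting diffusion in a cube with known $a$, Kouritzin, Sun and Xiong (2004) estimated $W$ from the invariant density. They showed that the resulting filter approaches the optimal one in time average, without a rate. Their argument needs an ergodic signal on a compact set.

Later work on filtering with unknown dynamics treats stationary signals or finitely many states. See Moon and Weissman (2008) and De Castro, Gassiat and Le Corff (2017), and, for identification on general state spaces, Gassiat, Le Corff and Lehéricy (2020). Han, Jiang and Wu (2024) found optimal prediction rates for finite hidden Markov models through universal compression. No and Weissman (2014) expressed minimax filtering regret in continuous time as a channel capacity. Adelman and Enriquez (2004) recovered the law of a random environment from a noiseless trajectory. These results do not determine the cost of an environment that is explored forever and seen only through noise.

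We show that this cost is governed by the number $N_n$ of unit cubes visited up to time $n$. Let $R_n^*$ be the least possible cumulative excess mean square error over the filter that knows the environment. Suppose that $W$ has bounded local oscillation and an i.i.d. local component, as in conditions (H1) and (H2) below. Theorem 3 states that, for $n\ge2$,

$$c\,\mathbb EN_n\le R_n^*\le C\,\mathbb EN_n\,\log^\kappa\!\Big(e+\frac{n}{\mathbb EN_n}\Big). \tag{1.3}$$

If $W$ is also bounded, this gives the following orders.

| Dimension | Lower bound, all filters | Upper bound, one filter |
|---|---|---|
| $d=1$ | $\sqrt n$ | $\sqrt n\,(\log n)^\kappa$ |
| $d=2$ | $n/\log n$ | $n(\log\log n)^\kappa/\log n$ |
| $d\ge3$ | $n$ | $n$ |

So the conclusion of Kouritzin, Sun and Xiong barely survives in the plane. In dimension three it fails for every filter, however weak the disorder. Strong disorder can make the problem easier: in a Lévy Brownian environment our regret is almost surely at most polylogarithmic for all $d$. Recurrence is not the criterion, since transient signals slowed by traps can have any regret exponent in $(0,1)$.

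The filter in all our upper bounds is the exact filter of a fictitious signal, a reinforced random walk. We show that, as far as the observations can tell, each unit cube can be replaced by a few hidden states. The walk pays for these states only when it visits them. The principle that information grows with the range is familiar from lamplighter groups [cf. Kaimanovich and Vershik (1983)]. Here each cube carries an infinite-dimensional unknown, the path is hidden, and the loss concerns the state itself.

Section 2 approximates the likelihood of the observations. Section 3 constructs the filter and states the main theorem. Section 4 treats three families of environments. The lower bound is proved in the Appendix.

## 2 Nonparametric approximation of the likelihood

We first make the model precise. Fix $\Lambda\ge1$. An *environment* is a pair $\omega=(a,W)$, where $a$ is a measurable symmetric matrix field with $\Lambda^{-1}I\le a\le\Lambda I$, and $W$ is a locally bounded Borel function. Put $d\mu=e^{-W}dx$ and close the form

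$$\mathcal E(u,v)=\frac12\int a\nabla u\cdot\nabla v\,d\mu,\qquad u,v\in C_c^\infty(\mathbb R^d),$$

in $L^2(\mu)$. The associated diffusion $X$ gives meaning to (1.1) [cf. Fukushima, Oshima and Takeda (1994)]. By local parabolic regularity it can be started at every point, and it has a positive, continuous, symmetric transition density $p(t,x,x')$ with respect to $\mu$. **We assume throughout that it does not explode.** We write $P_\omega,E_\omega$ for the law of $(X,Y)$ with $X_0=0$, and $P_x,E_x$ when the starting point varies.

Define

$$I_z=z+[-\tfrac12,\tfrac12)^d,\qquad B_z=z+(-3,3)^d,\qquad K_z=2\exp\Big(\sup_{B_z}W-\inf_{B_z}W\Big),\qquad z\in\mathbb Z^d.$$

We call the sets $I_z$ *cells*. The *range* is $\mathcal R_n=\{z:X_t\in I_z\text{ for some }t\le n\}$, and $N_n=\#\mathcal R_n$. Until further notice, constants depend only on $d$ and $\Lambda$. For $\delta\in(0,1]$ we always write $\ell=\log(e/\delta)$. The standard normal density is $\varphi$, and relative entropy is $\mathrm{KL}$.

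A *solution* means a local weak solution of $\partial_tv=\frac12e^W\operatorname{div}(e^{-W}a\nabla v)$. We use Moser's mean value inequality. If $Q'\subset Q\subset\mathbb R\times B_z$ are cylinders of fixed size, with $Q'$ a fixed positive distance from the parabolic boundary of $Q$, then every solution on $Q$ satisfies

$$\sup_{Q'}|v|\le K_z^C\int_Q|v|\,dx\,dt \tag{2.1}$$

[cf. Moser (1964), Sturm (1995) and Saloff-Coste (2002), Section 5.2]. The constant in Moser's iteration is a power of the local Sobolev constant of the normalized measure $\mu$. That constant is at most a power of $K_z$, which gives the stated dependence.

We now define the fictitious signal. Its states are the pairs $s=(z,i)\in\mathbb Z^d\times\{1,2,\dots\}$, together with an initial state $s_0=(0,0)$. For $s'=(z',i')$ with $i'\ge1$, let

$$\alpha(s,s')=c_d\,(1+|z'-z|)^{-d-1}(i')^{-2},$$

where $c_d$ makes each row sum to one. Suppose the walk is at $s$ and has left $s$ before $n_s$ times, of which $n_{ss'}$ led to $s'$. It then moves to $s'$ with probability

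$$\frac{\alpha(s,s')+n_{ss'}}{1+n_s}. \tag{2.2}$$

Independently, give the states independent marks $\xi_{(z,i)}$, uniform on $I_z$. Set $\widetilde X_j=\xi_{s_j}$, where $s_j$ is the state at time $j$. Denote the law of this construction by $\mathsf Q$.

Rule (2.2) is a directed edge-reinforced walk, or equivalently a walk in a Dirichlet environment [cf. Enriquez and Sabot (2002)]. Related priors for hidden Markov models go back to Beal, Ghahramani and Rasmussen (2002).

Let $p_n^\omega$ be the density of $(Y_1,\dots,Y_n)$, and let $q_n$ be that of $(\widetilde X_j+V_j)_{j\le n}$.

**Theorem 1.** *There are constants $\kappa$ and $C$ such that, with*

$$S_n=\sum_{z\in\mathcal R_n}K_z^\kappa,$$

*every environment satisfies*

$$\mathrm{KL}(p_n^\omega\,\|\,q_n)\le C\big(\delta n+\ell^\kappa E_\omega S_n\big),\qquad n\ge1,\quad 0<\delta\le1.$$

The proof needs two lemmas. The first adapts the nested-domain argument of Bebendorf and Hackbusch (2003). The additional point is that our approximation dominates the kernel and has almost unit mass.

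**Lemma 1.** *For each $\delta\in(0,1]$ there are linear spaces $\mathcal V_z$ of bounded measurable functions on $I_z$, containing the constants, with $\dim\mathcal V_z\le(K_z\ell)^C$, and a kernel $\widetilde p$ such that*

$$p(1,x,x')\le\widetilde p(x,x'),\qquad \int\widetilde p(x,x')\,\mu(dx')\le1+C\delta,\qquad \widetilde p|_{I_z\times I_{z'}}\in\mathcal V_z\otimes\mathcal V_{z'}.$$

*Proof.* Fix $z$, write $K=K_z$, and let

$$Q(r)=\big(\tfrac12-\tfrac r8,\tfrac12+\tfrac r8\big)\times\big(z+(-r,r)^d\big).$$

Test the equation with $\chi^2v$ and then with $\chi^2\partial_tv$, for suitable cutoffs $\chi$. The second test is justified by mollifying in time, since the coefficients do not depend on time. Passing from $\mu$ to Lebesgue measure, we get

$$\|\nabla_{t,x}v\|_{L^2(Q(r))}\le CK(r'-r)^{-2}\|v\|_{L^2(Q(r'))},\qquad1\le r<r'\le2. \tag{2.3}$$

Let $\mathcal H$ be the Hilbert space of solutions in $L^2(Q(2))$. For an integer $k$, put $r_i=2-i/k$. Divide each $Q(r_i)$, $1\le i\le k$, into at most $(CKk^2)^{d+1}$ boxes of diameter at most $c/(Kk^2)$. Let $\mathcal H_0\subset\mathcal H$ consist of the solutions with mean zero on all these boxes. For $v\in\mathcal H_0$ and small $c$, the Poincaré inequality and (2.3) give

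$$\|v\|_{L^2(Q(r_i))}\le\tfrac12\|v\|_{L^2(Q(r_{i-1}))}.$$

Let $\pi$ be the orthogonal projection onto $\mathcal H\ominus\mathcal H_0$. Let $Av$ be the average of $v$ over $Q(3)$ with respect to $dt\,d\mu$. For a bounded nonnegative solution on $Q(3)$ and $x\in I_z$, two applications of (2.1) yield

$$|(v-\pi v)(\tfrac12,x)|\le K^C2^{-k}\|v\|_{L^2(Q(2))}\le K^{C'}2^{-k}Av.$$

Choose $k\le C(\ell+\log K)$ so that the last expression is at most $\delta Av$. Define the linear functionals

$$T_xv=\pi v(\tfrac12,x)+\delta Av,\qquad U_xv=v(\tfrac12,x)+2\delta Av.$$

On bounded nonnegative solutions we have

$$v(\tfrac12,x)\le T_xv\le U_xv. \tag{2.4}$$

The function $x\mapsto T_xv$ belongs to the space $\mathcal V_z$ spanned by $1$ and the functions $w(\frac12,\cdot)$, $w\in\mathcal H\ominus\mathcal H_0$. Its dimension is at most $1+k(CKk^2)^{d+1}\le(K\ell)^C$.

Now $F(s,x;t,x')=p(s+t,x,x')$ is a nonnegative solution in each pair of variables, and is bounded on the cylinders involved. Set $\widetilde p(x,x')=(T_x\otimes T_{x'})F$. Each of our functionals is integration against a finite signed measure, so applying it in one pair of variables leaves a solution in the other. Using (2.4) in each pair in turn, we find

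$$p(1,x,x')\le\widetilde p(x,x')\le(U_x\otimes U_{x'})F.$$

Each point lies in at most $6^d$ of the sets $B_{z'}$. Hence the $\mu(dx')$-integral of the right side is at most $(1+2\delta)(1+2\cdot6^d\delta)$. ∎

For the second lemma, let $\tau_U$ be the exit time from $U$. Put $\Delta_j=\sup_{j-1\le t\le j}|X_t-X_{j-1}|$, and let $K_j^*$ be the largest $K_z$ among the cells visited during $[j-1,j]$.

**Lemma 2.** *(a) If $U\subset U'$ are concentric balls whose radii differ by $b$, then*

$$\int_UP_x(\tau_{U'}\le t)^2\,\mu(dx)\le(1+\Lambda t/b^2)\,\mu(U'\setminus U).$$

*(b) For $x\in I_z$ and $t>0$, we have $P_x(\tau_{B(x,1)}\le t)\le K_z^{C_0}t^{1/4}$.*

*(c) For every $x$, $K\ge2$, $\lambda>0$ and integer $m\ge1$,*

$$P_x(\Delta_1\ge m,\ K_1^*\le K)\le e^\lambda\big(K^{C_0}\lambda^{-1/4}\big)^m.$$

*In particular, this probability is at most $\exp(K^{C_1}-m)$.*

*Proof.* (a) Let $w_t(x)=P_x(\tau_{U'}>t)$. Let $\chi$ equal $1$ on $U$ and decrease linearly to $0$ at $\partial U'$. In $L^2(U',\mu)$,

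$$\frac d{dt}\|w_t-\chi\|^2=-2\mathcal E(w_t,w_t-\chi)\le\tfrac12\mathcal E(\chi,\chi)\le\Lambda b^{-2}\mu(U'\setminus U).$$

Also $\|w_0-\chi\|^2\le\mu(U'\setminus U)$. Integration proves (a).

(b) We may assume $t\le1/4$. Apply (a) with $U'=B(x,1)$ and $b=\sqrt t$. The function $1-w_s$, extended by zero to $s\le0$, is a solution on $\mathbb R\times U'$ and is nondecreasing in $s$. Now apply (2.1) on $(t-1,t)\times B(x,\frac12)$, followed by the Cauchy–Schwarz inequality.

(c) By (b), $E_x\exp(-\lambda\tau_{B(x,1)})\le K_z^{C_0}\lambda^{-1/4}$. The event requires $m$ successive exits from unit balls within time $1$, each starting in a cell with $K_z\le K$. The strong Markov property gives the first bound. For the second, take $\lambda=(eK^{C_0})^4$. ∎

*Proof of Theorem 1.* Let $Z_j$ be the index of the cell containing $X_j$. Write $p(\mathbf z,\mathbf y)$ for the joint density of $(Z_j,Y_j)_{j\le n}$, and $q(\mathbf z,\mathbf y)$ for its analogue for the fictitious signal. Relative entropy decreases on taking marginals, so it suffices to bound $E_\omega\log(p/q)$.

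*Step 1: the noise.* For $x\in I_z$, put $\xi=x-z$ and $w=y-z$, so that

$$\varphi(y-x)=\varphi(w)\,e^{-|\xi|^2/2}\,e^{w\cdot\xi}.$$

If $|w|\le\ell$, a Taylor polynomial of degree at most $C\ell$ approximates $e^{w\cdot\xi}$ within $\delta e^{-\sqrt d\,\ell}$. Replace $e^{w\cdot\xi}$ by that polynomial plus this error bound. If $|w|>\ell$, replace it by $e^{\sqrt d|w|}$.

The resulting function $\widetilde\varphi(y,\cdot)$ on $I_z$ belongs to a space $\mathcal P_z$ of dimension at most $C\ell^d$ that does not depend on $y$. For $x,x'\in I_z$ with $|x-x'|_\infty\le\delta$,

$$\varphi(y-x)\le\widetilde\varphi(y,x)\le e^{b(w)}\varphi(y-x'),\qquad b(w)=C(1+|w|)\big(\delta+1_{\{|w|>\ell\}}\big). \tag{2.5}$$

Since $|Y_j-Z_j|\le|V_j|+\sqrt d$, we have $E_\omega b(Y_j-Z_j)\le C\delta$.

*Step 2: finitely many states in each cell.* Let $\mathcal F_z$ be the span of $\mathcal V_z$ and the products $\mathcal V_z\mathcal V_z\mathcal P_z$. Its dimension $m_z$ is at most $(K_z\ell)^C$. The Richter–Tchakaloff theorem [cf. Bayer and Teichmann (2006)] provides points $x_{(z,i)}\in I_z$ and weights $w_{(z,i)}\ge0$ such that

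$$\int_{I_z}f\,d\mu=\sum_{i=1}^{m_z}w_{(z,i)}f(x_{(z,i)}),\qquad f\in\mathcal F_z.$$

Ghosal and van der Vaart (2001) used such moment matching for independent observations.

Put $x_{s_0}=0$ and $G(s,s')=\widetilde p(x_s,x_{s'})w_{s'}$. The rows of $G$ sum to at most $1+C\delta$. In the integral defining $p(\mathbf z,\mathbf y)$, replace the kernel by $\widetilde p$ and the noise density by $\widetilde\varphi$. As a function of the $j$th position, the new integrand belongs to $\mathcal F_{z_j}$. Therefore

$$p(\mathbf z,\mathbf y)\le\sum_{\mathbf s}\prod_{j=1}^nG(s_{j-1},s_j)\,\widetilde\varphi(y_j,x_{s_j}), \tag{2.6}$$

where the sum runs over the sequences $s_j=(z_j,i_j)$ with $i_j\le m_{z_j}$.

*Step 3: comparison with the reinforced walk.* Let $n_e$ count the uses of the directed edge $e$ by $\mathbf s$, and let $n_s=\sum_{s'}n_{ss'}$. From (2.2),

$$\mathsf Q(\mathbf s)\ge\prod_{e:\,n_e>0}\frac{\alpha(e)}{n_e}\ \prod_s\frac{\prod_{s'}n_{ss'}!}{n_s!}.$$

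The multinomial theorem, applied to each row of $G$, then gives

$$\prod_jG(s_{j-1},s_j)\le e^{C\delta n}\,\mathsf Q(\mathbf s)\prod_{e:\,n_e>0}\frac{n_e}{\alpha(e)}.$$

Each mark satisfies $|\xi_s-x_s|_\infty\le\delta$ with probability at least $\delta^d$. Require this for all the states occurring in (2.6). Using (2.5) and $\log n_e\le\delta n_e+\ell$, we obtain

$$\log\frac{p(\mathbf Z,\mathbf Y)}{q(\mathbf Z,\mathbf Y)}\le C\delta n+\sum_{j=1}^nb(Y_j-Z_j)+d\ell\sum_{z\in\mathcal R_n}m_z+\max_{\mathbf s}\sum_{e:\,n_e>0}\big(\ell-\log\alpha(e)\big). \tag{2.7}$$

Only the last term remains to be estimated.

*Step 4: counting edges.* Assign each edge to the step $j$ at which it is first used. Its cost in (2.7) is at most

$$\ell+C\log(2+\Delta_j)+C\log(K_j^*\ell).$$

Put $C_2=2C_1+3$. Call step $j$ *short* if $\Delta_j\le\ell(K_j^*)^{C_2}$, and *long* otherwise.

Charge the edge of a short step to a cell $z$ visited during that step with $K_z=K_j^*$. Both ends of the edge lie within $C\ell K_z^{C_2}$ of $z$ and have labels at most $(K_z\ell)^C$. So at most $(K_z\ell)^C$ distinct edges are charged to $z$, each costing at most $(K_z\ell)^C$. For large $\kappa$ and every $\mathbf s$, the short steps thus cost at most $\ell^\kappa S_n$ in total.

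A long step costs at most $C\Delta_j$. Split according to $2^k\le K_j^*<2^{k+1}$. Lemma 2(c) gives

$$E_\omega[\Delta_j;\ j\text{ is long}]\le C\sum_{k\ge1}\exp\big(2^{(k+1)C_1}-\tfrac12\ell\,2^{kC_2}\big)\le C\sum_{k\ge1}e^{-k\ell}\le C\delta.$$

Taking expectations in (2.7) completes the proof. ∎

**Remark 1.** The accuracy $\delta$, the spaces $\mathcal V_z$ and the points $x_s$ occur only in the proof. The law $\mathsf Q$ depends on nothing but $d$.

## 3 Approximate filters and their regret over long time intervals

Let $\Pi_j^\omega$ be the conditional law of $X_j$ given $Y_1,\dots,Y_j$ under $P_\omega$, and let $m_j^\omega$ be its mean. This is the optimal filter for an observer who knows $\omega$. The *regret* of estimators $\widehat X_j=\widehat X_j(Y_1,\dots,Y_j)$ is

$$R_n(\omega)=\sum_{j=1}^nE_\omega\big[|\widehat X_j-X_j|^2-|m_j^\omega-X_j|^2\big]=\sum_{j=1}^nE_\omega|\widehat X_j-m_j^\omega|^2.$$

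To compare entire filters we use $d_{BL}(\nu,\nu')=\sup|\langle\nu-\nu',\psi\rangle|$, the supremum being over $1$-Lipschitz functions with $|\psi|\le1$.

Our approximate filter runs the reinforced walk and weights it by the likelihood of the data:

$$\langle\widehat\Pi_j,\psi\rangle=\frac{E^{\mathsf Q}\big[\psi(\widetilde X_j)\prod_{i\le j}\varphi(Y_i-\widetilde X_i)\big]}{E^{\mathsf Q}\big[\prod_{i\le j}\varphi(Y_i-\widetilde X_i)\big]}. \tag{3.1}$$

The observations are held fixed in these expectations. The associated estimator is the mean of $\widehat\Pi_j$.

**Theorem 2.** *After enlarging $\kappa$, the filter (3.1) satisfies, for every environment, every $n\ge1$ and every $\delta\in(0,1]$,*

$$R_n(\omega)\le C\big(\delta n+\ell^\kappa E_\omega S_n\big) \tag{3.2}$$

*and*

$$\frac1n\sum_{j=1}^nE_\omega\,d_{BL}(\widehat\Pi_j,\Pi_j^\omega)\le C\log^{-1/2}\Big(e+\frac n{E_\omega S_n}\Big). \tag{3.3}$$

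*Proof.* Fix $Y_1,\dots,Y_{j-1}$. Let $f$ and $g$ be the conditional densities of $Y_j$ in the true and fictitious models. Each is the convolution of $\varphi$ with a probability measure. By the chain rule, the expectations of $\mathrm{KL}(f\|g)$ sum over $j$ to $\mathrm{KL}(p_n^\omega\|q_n)$. Differentiating the convolutions gives Tweedie's formulas

$$m_j^\omega=Y_j+\nabla\log f(Y_j),\qquad\widehat X_j=Y_j+\nabla\log g(Y_j).$$

We claim that

$$\int f\,|\nabla\log f-\nabla\log g|^2\le C\big(\ell^4\,\mathrm{KL}(f\|g)+\delta\big). \tag{3.4}$$

Inequalities of this type are due to Jiang and Zhang (2009); see Chen and Wu (2026) for sharp forms. We prove the version we need, which has no condition on the mixing measures.

Let $\mathsf h=\|\sqrt f-\sqrt g\|_2$, so that $\mathsf h^2\le\mathrm{KL}(f\|g)$. For a coordinate vector $\mathbf e$,

$$f(y+t\mathbf e)=f(y)\,e^{-t^2/2}\,E[e^{-tV\cdot\mathbf e}\mid Y=y].$$

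Put $b(y)=1+\log E[e^{|V|}\mid Y=y]$. For complex $t$ with $|t|\le1/(4b(y))$, Jensen's inequality shows that $E[e^{-tV\cdot\mathbf e}\mid Y=y]$ is within $e^{1/4}-1$ of $1$. Its square root is therefore analytic, and Cauchy's estimate gives

$$|\partial_{\mathbf e}^k\sqrt f|\le2\,k!\,(4b)^k\sqrt f.$$

Since $\int fb^{2k}\le(2k)!\int fe^b\le C(2k)!$, we get $\|\partial_{\mathbf e}^k\sqrt f\|_2\le(Ck^2)^k$. The same holds for $g$. By Plancherel's theorem and Hölder's inequality,

$$\|\nabla(\sqrt f-\sqrt g)\|_2\le Ck^2\mathsf h^{1-1/k}.$$

For $k=\lceil\ell\rceil$, the square of the right side is at most $C\ell^4(\mathsf h^2+\delta^2)$.

Next write $\sigma=\nabla\log g$, and note that

$$\sqrt f\,(\nabla\log f-\sigma)=2\nabla(\sqrt f-\sqrt g)+(\sqrt g-\sqrt f)\sigma.$$

With $\psi=\frac18|\sigma|^21_{\{|\sigma|^2>8\ell\}}$,

$$\int(\sqrt f-\sqrt g)^2|\sigma|^2\le8\ell\,\mathsf h^2+8\int(f+g)\psi.$$

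Under $g$, the vector $-\sigma$ is a conditional expectation of the noise. Hence $\int ge^{|\sigma|^2/4}\le2^{d/2}$, and so $\int g\psi\le\int g(e^\psi-1)\le C\delta$. The entropy inequality gives

$$\int f\psi\le\mathrm{KL}(f\|g)+\log\int ge^\psi\le\mathrm{KL}(f\|g)+C\delta.$$

This proves (3.4). Sum it over $j$ and apply Theorem 1 with $\delta^2$ in place of $\delta$. Since $\ell^4\delta^2\le C\delta$, we obtain (3.2).

For (3.3), let $\chi_y$ and $\widehat\chi_y$ be the conditional Fourier transforms of the noise given $Y_j=y$ in the two models. Put $\eta=\|f-g\|_1$. We have $f(y)\chi_y(\zeta)=e^{-|\zeta|^2/2}f(y+i\zeta)$, and likewise for $g$.

The $L^1$-valued entire function $t\mapsto(f-g)(\cdot+t\zeta)$ has norm $\eta$ on the real axis. Its norm is at most $2e^{2|\zeta|^2}$ for $0\le\operatorname{Im}t\le2$. By the three lines theorem,

$$\int f(y)\,|\chi_y(\zeta)-\widehat\chi_y(\zeta)|\,dy\le\eta+\sqrt{2\eta}\,e^{|\zeta|^2}. \tag{3.5}$$

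Let $T\ge1$. Cut off a test function in the definition of $d_{BL}$ between distances $T$ and $2T$ from $y$. Then convolve it with a kernel of scale $1/T$ whose Fourier transform is supported in $B(0,T)$. This shows that

$$d_{BL}(\widehat\Pi_j,\Pi_j^\omega)\le\frac CT+(\widehat\Pi_j+\Pi_j^\omega)\big(B(y,T)^c\big)+CT^d\int_{|\zeta|\le T}|\chi_y-\widehat\chi_y|\,d\zeta.$$

The middle term has $f$-average at most $C/T+\eta$. By (3.5) and the inequalities of Pinsker and Jensen, the left side of (3.3) is at most

$$C/T+e^{CT^2}\big(\mathrm{KL}(p_n^\omega\|q_n)/n\big)^{1/4}.$$

We may assume that $\delta=E_\omega S_n/n$ is small, since otherwise (3.3) is trivial. Theorem 1 gives $\mathrm{KL}(p_n^\omega\|q_n)/n\le C\sqrt\delta$. Taking $T^2=c\log(1/\delta)$ finishes the proof. ∎

Now let the environment be random, and let $\mathbb E$ average over it as well. Define

$$R_n^*=\inf_{\widehat X}\mathbb E\,R_n(\omega).$$

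The estimators may use the law of $\omega$. The infimum is attained by the annealed filter $\mathbb E[X_j\mid Y_1,\dots,Y_j]$. We impose two conditions.

**(H1)** *Bounded local oscillation.* There is a constant $M$ such that, almost surely, $K_z\le M$ for all $z$.

**(H2)** *An i.i.d. local component.* The potential has the form

$$W=W_0+\sum_{z\in\mathbb Z^d}\eta_z\,u(\cdot-z),$$

where $u\ne0$ is a fixed continuous function with compact support, and the $\eta_z$ are i.i.d., nonconstant and independent of $(a,W_0)$.

Condition (H1) allows $W$ to be unbounded, and it rules out explosion by Lemma 2(b). Some condition like (H2) is needed for a lower bound, since a deterministic environment has $R_n^*=0$. We assume neither stationarity nor mixing. From now on, constants other than $\kappa$ may also depend on $M$, $u$ and the law of $\eta_0$.

The following is our main result. Its lower bound is proved in the Appendix.

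**Theorem 3.** *Under (H1) and (H2), for all $n\ge2$,*

$$c\,\mathbb EN_n\le R_n^*\le C\,\mathbb EN_n\log^\kappa\Big(e+\frac n{\mathbb EN_n}\Big),$$

*and the filter (3.1) satisfies the upper bound. Moreover, the following are equivalent:*

*(i) $\mathbb EN_n=o(n)$.*

*(ii) $R_n^*=o(n)$.*

*(iii) There are probability measures $\Pi_j'=\Pi_j'(Y_1,\dots,Y_j)$ such that $n^{-1}\sum_{j\le n}d_{BL}(\Pi_j',\Pi_j^\omega)\to0$ in probability.*

*When these hold, one may take $\Pi_j'=\widehat\Pi_j$.*

*Proof, apart from the lower bound.* We have $S_n\le M^\kappa N_n$. Average (3.2) and take $\delta=\min(1,\mathbb EN_n/n)$ to get the upper bound. The two bounds show that (i) and (ii) are equivalent, and (3.3) shows that (i) implies (iii).

Assume (iii). Let $\psi_T$ be the projection onto the closed ball of radius $T\ge1$ about the origin, and take $\widehat X_j=Y_j+\langle\Pi_j',\psi_T(\cdot-Y_j)\rangle$. Then

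$$\mathbb E|\widehat X_j-m_j^\omega|^2\le CT^2\,\mathbb E\,d_{BL}(\Pi_j',\Pi_j^\omega)+2\,\mathbb E\big[|V_1|^2;|V_1|>T\big].$$

Average over $j\le n$, let $n\to\infty$, and then let $T\to\infty$. This gives (ii). ∎

**Remark 2.** We have not optimized $\kappa$, and we do not determine the exact logarithmic factor in Theorem 3. Formula (3.1) can be approximated by weighting simulated copies of the walk, but we make no claim about the number of particles required.

## 4 Results for particular environments

We begin with weak disorder, where the range behaves like that of a simple random walk [cf. Dvoretzky and Erdős (1951)].

**Corollary 1.** *Assume (H2), and suppose that $|W|$ is bounded by a constant. Then $R_n^*$ satisfies, up to constant factors and for large $n$, the bounds in the table of Section 1. Property (iii) of Theorem 3 holds if and only if $d\le2$.*

*Proof.* The transition density has two-sided Gaussian bounds at all times, uniformly in the environment [cf. Aronson (1967) and Sturm (1996)]. Hence, for $x\in\overline I_z$ and $n\ge1$,

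$$\int_0^nP_x(X_t\in I_z)\,dt\asymp g_n:=\int_0^n(1+t)^{-d/2}\,dt.$$

Apply the strong Markov property at the first entrance to each cell. The total occupation time of all cells up to time $2n$ gives $2n\ge cg_nE_\omega N_n$. That up to time $n$ gives $n\le Cg_nE_\omega N_n$. Thus $\mathbb EN_n\asymp n/g_n$, and Theorem 3 applies. ∎

Next consider the fractional Brownian field of index $H\in(0,1)$. This is the continuous centered Gaussian field with $W(0)=0$ and $\mathbb E|W(x)-W(x')|^2=|x-x'|^{2H}$. For $H=1/2$ it is Lévy's Brownian motion. If also $d=1$ and $a=1$, the signal is the diffusion of Brox (1986). Condition (H1) fails here, and we prove only an upper bound.

**Corollary 2.** *Let $d\ge1$. For almost every fractional Brownian field $W$ and every $a$ with $\Lambda^{-1}I\le a\le\Lambda I$, the signal does not explode, and the filter (3.1) satisfies*

$$R_n(\omega)\le(\log n)^{\kappa+d/H+o(1)}.$$

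*Proof.* We use the barrier argument of Tanaka (1993). Call $k$ *good* if $W\ge2^{kH}$ on the annulus $2^k\le|x|\le2^{k+1}$. The fields $2^{-kH}W(2^k\cdot)$ form a stationary Gaussian sequence. It is mixing, because its covariances at lag $k$ are $O(2^{-kH}+2^{-k(1-H)})$.

The Cameron–Martin space contains $C_c^\infty(\mathbb R^d\setminus\{0\})$, so a given $k$ is good with positive probability. By the ergodic theorem, the good indices $k_1<k_2<\cdots$ almost surely satisfy $k_{i+1}/k_i\to1$.

For good $k$, Lemma 2(a) and (2.1) near the origin give

$$P_\omega\big(\tau_{B(0,2^{k+1})}\le n\big)\le C_W\,(n2^{kd})^{1/2}\exp(-2^{kH}/2).$$

This estimate involves only the killed process, so it also proves non-explosion. For each $H'<H$, it follows that

$$P_\omega\Big(\sup_{t\le n}|X_t|>r\Big)\le C_{W,H'}\sqrt n\,e^{-r^{H'}},\qquad r\ge1.$$

Gaussian concentration and the Borel–Cantelli lemma give $K_z\le C_W\exp\big(C\sqrt{\log(2+|z|)}\big)$. Therefore $E_\omega S_n\le(\log n)^{d/H+o(1)}$. Take $\delta=1/n$ in (3.2). ∎

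Finally we consider transient motion among traps, in the regime of Kesten, Kozlov and Spitzer (1975).

**Corollary 3.** *Let $d=1$ and $a=1$, and assume (H2) with bounded $\eta_z$. Let $W_0$ be linear between integers, with bounded i.i.d. increments $\zeta_k=W_0(k)-W_0(k-1)$. Suppose that $\mathbb E\zeta_1<0$ and that $\mathbb Ee^{\beta\zeta_1}=1$ for some $\beta>0$. Then the signal is transient and*

$$R_n^*=n^{\min(\beta,1)+o(1)}.$$

*If $\beta>1$, then $R_n^*\asymp n$.*

*Proof.* Condition (H1) holds. The scale density $e^W$ is integrable at $+\infty$ but not at $-\infty$, so the signal is transient. By Theorem 3 it remains to estimate $\mathbb EN_n$, which we do by standard arguments. Let $T_x$ be the hitting time of $x$.

Take $0<s<\beta$ with $s\le1$, so that $\mathbb Ee^{s\zeta_1}<1$. For a positive integer $L$,

$$E_\omega T_L=2\int_0^L\!\int_{-\infty}^xe^{W(x)-W(x')}\,dx'\,dx\le C\sum_{k=1}^L\sum_{i\le k}e^{W_0(k)-W_0(i)}.$$

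Thus $\mathbb ET_L^s\le CL$, and Markov's inequality gives $\mathbb EN_n\ge cn^s$. Lemma 2(c) gives $\mathbb EN_n\le Cn$. This settles the case $\beta\ge1$.

Let $\beta<1$ and $\epsilon>0$. Divide $[0,\infty)$ into blocks of length

$$b=\big\lceil(1+\epsilon)\log n\,/\,\mathbb E[\zeta_1e^{\beta\zeta_1}]\big\rceil.$$

Call a block a *trap* if $W_0$ rises across it by at least $(1+\epsilon)\log n$. By Cramér's theorem, blocks are independently traps with probability $\pi_n\ge n^{-\beta(1+\epsilon)-o(1)}$.

In a trap $[x,x+b]$, the scale function gives $P_{x+1}(T_{x+b}<T_x)\le Cn^{-1-\epsilon}$. By Lemma 2(b), the expected number of passages from $x$ to $x+1$ within time $n$ is at most $Cn$. So, for large $n$, the trap is crossed within time $n$ with probability at most $1/2$. It follows that $\mathbb P(T_{mb}\le n)\le(1-\pi_n/2)^m$, and hence $\mathbb E\max_{t\le n}X_t\le Cb/\pi_n$.

On the left, the scale function gives $P_\omega(T_{-k}<\infty)\le C\sum_{i\ge0}e^{W_0(i)-W_0(-k)}$. Taking $s$th powers shows that $\mathbb P(T_{-k}<\infty)$ decays geometrically in $k$. Therefore $\mathbb EN_n\le n^{\beta(1+\epsilon)+o(1)}$, and we let $\epsilon\to0$. ∎

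## Appendix: Proof of the lower bound in Theorem 3

We show that a fixed fraction of newly discovered sites each cost a fixed amount. Two difficulties arise. Discoveries may occupy a vanishing fraction of the time, so average estimates do not show that the filter is near the signal when they occur. Also, a change in the environment alters both the current filter and the next transition, and these effects might cancel. Lemmas 3 and 4 handle the first difficulty, and Lemma 5 the second.

Let $\Omega_M$ be the set of environments with $K_z\le M$ for all $z$. Two facts hold uniformly on it. First, Lemma 2(c) gives

$$\sup_xE_xe^{\lambda\Delta_1}\le C_\lambda<\infty\qquad\text{for every }\lambda>0. \tag{A.1}$$

Second, the parabolic Harnack inequality and Hölder estimate [cf. Moser (1964) and Sturm (1996)], together with (2.1) and Lemma 2(b), give

$$c_r\le e^{-W(x_0)}p(1,x,x')\le C_r,\qquad x,x'\in B(x_0,r), \tag{A.2}$$

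and these functions are equicontinuous on $B(x_0,r)^2$, uniformly in $x_0$.

Fix $L\ge\sqrt d$ such that the support of $u$ lies in the open ball $B(0,L)$. Let $T_z$ be the hitting time of $\overline B(z,L)$. Given $n\ge2$ and $\rho>0$, call $z$ *regular* if $T_z<n-1$ and, with $j=\lfloor T_z\rfloor$,

$$|X_j-z|\le\rho,\qquad\sum_{i=j-k+1}^j|X_i-X_{i-1}|\le\rho k\quad(1\le k\le j).$$

This event is determined by the path up to time $T_z$.

**Lemma 3.** *For all sufficiently large $\rho$, uniformly in $n\ge2$ and $\omega\in\Omega_M$, the expected number of regular sites is at least $cE_\omega N_n$.*

*Proof.* At least $N_{n-2}$ sites have $T_z<n-1$. It suffices to take $\rho\ge2L$ an even integer. Suppose such a site is not regular. Then there are integers $k\ge1$ and $D\ge\rho k/2$ such that, with $i=\lfloor T_z\rfloor+1-k\ge0$,

$$D\le\Delta_{i+1}+\dots+\Delta_{i+k}<D+1.$$

In particular, $i\le\min(T_z,n-2)$ and $|X_i-z|\le D+1+L$. Let $J_D$ count the pairs $(i,z)$ with these last two properties. By the Markov property and (A.1), the expected number of irregular sites with $T_z<n-1$ is at most

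$$\sum_{k\ge1}\ \sum_{D\ge\rho k/2}C_\lambda^k\,e^{-\lambda D}\,E_\omega J_D. \tag{A.3}$$

Start the signal anywhere within $D+1+L$ of $z$. Chaining (A.2) shows that it hits $\overline B(z,L)$ within $CD$ steps with probability at least $e^{-CD}$. So, once it has entered this neighborhood, the expected number of integer times it spends there up to $T_z$ is at most $e^{C'D}$.

At most $CD^dN_{n-2}$ such neighborhoods are entered by time $n-2$. Hence $E_\omega J_D\le e^{C_3D}E_\omega N_{n-2}$. Take $\lambda=C_3+2$ and then $\rho$ large. The sum (A.3) is then at most $\frac12E_\omega N_{n-2}$. Finally, (A.1) gives $E_\omega N_n\le E_\omega N_{n-2}+C\le C'E_\omega N_{n-2}$. ∎

**Lemma 4.** *For each $\rho'>0$ there is $r$ with the following property. If $y_0=0$ and*

$$\sum_{i=j-k+1}^j|y_i-y_{i-1}|\le\rho'k\qquad(1\le k\le j),$$

*then for every $\omega\in\Omega_M$ the filter with data $y_1,\dots,y_j$ satisfies $\Pi_j^\omega(\overline B(y_j,r))\ge1/2$.*

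*Proof.* Let $r_i$ be the least radius with $\Pi_i^\omega(\overline B(y_i,r_i))\ge1/2$, so that $r_0=0$. Put

$$t=\max\big(r_{i-1}+|y_i-y_{i-1}|-\rho'-1,\ 1\big).$$

By (A.2), from every point of $\overline B(y_{i-1},r_{i-1})$ the signal enters $\overline B(y_i,t)$ in one step with probability at least $c=c(\rho')\in(0,1)$. Bayes' formula gives

$$\Pi_i^\omega\{x:|x-y_i|>s\}\le(2/c)\,e^{(t^2-s^2)/2}.$$

With $A=2\log(4/c)$, we get $r_i\le\sqrt{t^2+A}\le\max(t,A)+1$. Therefore

$$r_i\le\max\big(r_{i-1}+|y_i-y_{i-1}|-\rho',\ A+1\big).$$

Iterating this inequality gives $r_j\le A+1$. ∎

**Lemma 5.** *Fix $r>0$ and $\gamma\in(0,1)$. Let $\omega^0=(a,W)$ and $\omega^1=(a,W+\theta u)$ belong to $\Omega_M$, with $\gamma\le|\theta|\le1/\gamma$. For $i=0,1$, start the signal in $\omega^i$ from any law $\nu^i$ with $\nu^i(\overline B(0,r))\ge1/2$. Put*

$$m_1^i(y)=E[X_1\mid Y_1=y],\qquad m_2^i(y,y')=E[X_2\mid Y_1=y,Y_2=y'].$$

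*Then*

$$\int_{|y|\le1}|m_1^0-m_1^1|^2\,dy+\iint_{|y|,|y'|\le1}|m_2^0-m_2^1|^2\,dy\,dy'\ge c(r,\gamma)>0.$$

*Proof.* Suppose the left side tends to zero along a sequence. Normalize $W(0)=0$. By (A.2), we may pass to a subsequence along which:

- $\theta$ converges to a nonzero limit;
- $e^{-W}dx$ converges vaguely to a measure $\mu$ of full support;
- the time-one densities converge locally uniformly to positive, continuous, symmetric functions $p^0,p^1$;
- the laws of $(X_1,X_2)$ converge vaguely to measures $\Gamma^0,\Gamma^1$.

By (A.1), the increments $X_2-X_1$ are tight. So the laws of $X_1$ converge vaguely to the first marginals $\pi^i$ of $\Gamma^i$. These have full support, by (A.2) and the assumption on $\nu^i$. Moreover,

$$\Gamma^0=\pi^0(dx)\,p^0(x,x')\,\mu(dx'),\qquad\Gamma^1=\pi^1(dx)\,p^1(x,x')\,e^{-\theta u(x')}\mu(dx').$$

Let $F^i=\varphi*\pi^i$ and $G^i=(\varphi\otimes\varphi)*\Gamma^i$. These functions are positive and real analytic. Gaussian convolutions and their gradients converge pointwise under vague convergence of probability measures. By Tweedie's formula and Fatou's lemma,

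$$\nabla\log F^0=\nabla\log F^1,\qquad\nabla_{y'}\log G^0=\nabla_{y'}\log G^1$$

on the regions of integration. By analyticity these identities hold everywhere.

Thus $F^0=bF^1$ for a constant $b>0$, and $G^0(y,y')=b_1(y)G^1(y,y')$ for some function $b_1$. Integrating in $y'$ shows that $b_1=b$. Gaussian convolution is injective, so $\pi^0=b\pi^1$ and $\Gamma^0=b\Gamma^1$. It follows that

$$p^0(x,x')=p^1(x,x')\,e^{-\theta u(x')}\qquad\text{for all }x,x'.$$

Both $p^0$ and $p^1$ are symmetric, so $u$ is constant. This contradicts (H2). ∎

*Completion of the proof.* Fix $\rho\ge2\mathbb E|V_1|$ as in Lemma 3. For $0\le j\le n-2$, let $A_{z,j}$ be the event that $z$ is regular, $\lfloor T_z\rfloor=j$, and

$$\sum_{i=j-k+1}^j|V_i|\le\rho k\qquad(1\le k\le j).$$

The last condition is independent of the signal. It has probability at least $1/2$ by the maximal ergodic inequality. Lemma 3 therefore gives

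$$\sum_z\sum_{j=0}^{n-2}P_\omega(A_{z,j})\ge cE_\omega N_n. \tag{A.4}$$

On $A_{z,j}$, the observations satisfy the hypothesis of Lemma 4 with $\rho'=4\rho$, and $|Y_j-z|\le2\rho$, where $Y_0=0$. For such data, the filter of *every* environment in $\Omega_M$ gives mass at least $1/2$ to a ball of fixed radius about $z$. By (A.2), the conditional densities of $Y_{j+1}$ and of $(Y_{j+1},Y_{j+2})$ are then bounded below by a positive constant on $\overline B(z,1)$ and on $\overline B(z,1)^2$.

Take any estimators $\widehat X_j$, and set

$$e_j(z,\omega)=E_\omega\big[|\widehat X_j-m_j^\omega|^2;\ |Y_j-z|\le1\big].$$

Let $\omega^0=\omega$. Obtain $\omega^1$ by replacing $\eta_z$ with an independent copy $\eta_z'$. The law of the signal up to time $T_z$ does not depend on $\eta_z$. Hence the measure

$$P_\omega\big(A_{z,j},\ (Y_1,\dots,Y_j)\in\cdot\,\big)$$

is the same for $\omega^0$ and $\omega^1$, and is dominated by the law of $(Y_1,\dots,Y_j)$ in each.

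For any three vectors, $|\widehat X-m^0|^2+|\widehat X-m^1|^2\ge\frac12|m^0-m^1|^2$. Use this at times $j+1$ and $j+2$, and integrate against the common measure. Lemma 5, translated to $z$ and applied with $\nu^i=\Pi_j^{\omega^i}$, gives

$$\sum_{i=0}^1\big(e_{j+1}(z,\omega^i)+e_{j+2}(z,\omega^i)\big)\ge c\,P_\omega(A_{z,j})\,1_{\{\gamma\le|\eta_z-\eta_z'|\le1/\gamma\}}.$$

Choose $\gamma$ so that the indicator has positive expectation. The indicator is independent of $P_\omega(A_{z,j})$, and $\omega^1$ has the same law as $\omega$. Take expectations and sum over $z$ and $j$. Each point lies within distance $1$ of at most $3^d$ lattice sites, so (A.4) yields

$$4\cdot3^d\,\mathbb E R_n(\omega)\ge c\,\mathbb EN_n.$$

This proves the lower bound in Theorem 3. ∎
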